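# The Fluid Clearing-Time Policy Is Within $O(1/N)$ of Optimal for Draining Queues with Returns: Application to Personalized Post-Discharge Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an $N$-server queue with exponential service times in which costly interventions at discharge make patients less likely to return. Chan, Huang, and Sarhangian solved a fluid approximation of this problem from congested states and left its relation to the stochastic optimum open. We settle this relation for a system that recovers from one congestion episode and drains at a rate of order $N$. Our model allows patient types drawn independently at discharge, non-exponential return times, time-varying arrivals, and an unobserved Content state. Interventions must be ordered by strength, have Lipschitz effects, and act from the moment of discharge. We show that the policy that acts on one number, the fluid clearing time, is within an additive $O(1/N)$ of optimal, on a cost of order $N$. The policy may be discontinuous. The fluid lower bound itself is off by a constant, so the comparison is with the exact optimum. For the original Erlang-R model, when it is stable without intervention, we also describe the exact optimal policy on compact subsets of the scaled congested region, for all large $N$ and all long horizons. Its contours lie within a bounded number of patients of the fluid lines, and in the interior of the region it is monotone in both the Needy and the Content state.

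## 1. Introduction

A crowded hospital can relieve future congestion by spending more on the patients it is discharging. Chan, Huang, and Sarhangian (2022), henceforth CHS, model this decision as an Erlang-R queue with a controllable return probability. In their fluid model, the optimal intervention in a congested state depends only on the time needed to clear the queue. States with equal clearing times form a fan of lines, and piecewise linear costs yield a surge protocol with finitely many levels.

CHS leave two groups of questions open. The first concerns the stochastic system, where they test the fluid policy by simulation. They ask whether it is asymptotically optimal and how the fluid value function relates to that of the Markov decision process (MDP). They also explain why existing methods do not give the structure of the optimal MDP policy. The second group concerns practice. Patients differ in risk, return times are not exponential, and a hospital does not know which discharged patients will come back. CHS suggest looking for a congestion score on the resulting high-dimensional state.

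We address both groups for the recovery from a congestion episode. Our results are as follows.

**Vanishing additive regret.** We allow ordered, personalized interventions and hidden returns (Assumption 1). The initial state must have a fluid plan with one congestion episode that ends at a positive drain rate (Definition 1). We show that the clearing-time policy then costs at most $K/N$ more than the best policy with the same information (Theorem 1). When the initial queue is of order $N$, this is a relative gap of $O(N^{-2})$. The constant does not depend on the number of patient types or interventions. Intervention costs need not be convex or smooth.

**One score determines the exact marginal costs.** Under the same conditions, the exact marginal cost of a discharged patient is an explicit function of the clearing time, up to $O(1/N)$. The state lists a number of patients of order $N$, but to this accuracy it matters only through one scalar.

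**Structure of the exact optimal policy.** In the CHS model, every compact subset of the scaled congested region satisfies our conditions. On such a set, uniformly over long horizons, the relative value function of the MDP exceeds the bias-optimal fluid value by $\Theta(1)$. The optimal action is the fluid action at a state $O(1)$ patients away (Theorem 2). For large $N$, the optimal policy is also exactly monotone on compact subsets of the interior (Theorem 3).

Section 2 describes the model and the policy. Section 3 gives the general result, Section 4 treats the CHS model, and Section 5 discusses limitations. All proofs are in the E-Companion.

### 1.1. Related Literature

Yom-Tov and Mandelbaum (2014) introduce the Erlang-R queue. The control problem, its terminal cost, and the clearing-time description of the fluid policy are due to CHS. Our score extends their line equation. Shi et al. (2021) combine personalized readmission risk with congestion in discharge decisions, and Bravo et al. (2023) construct congestion risk scores. Meyn (1997) relates relative value functions of queueing networks to fluid value functions at leading order.

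The closest guarantees come from small-noise control. Fleming (1971) expands the value of a controlled diffusion in regions where the deterministic value is smooth. In smooth finite-dimensional problems, such expansions show that deterministic feedback loses only the square of the noise variance; see also Mohamed et al. (2020). That order corresponds to our rate. Here, however, the control can jump, the fluid value need not be twice differentiable, and the dimension grows with $N$.

Most guarantees for fluid policies compare them with a fluid bound. For restless bandits, Gast et al. (2024) obtain exponentially small gaps under a non-degeneracy condition. When the fluid bound is loose, one must compare with the optimum itself. Wang and Wang (2022) do so for pricing and obtain a bounded total gap. Yan et al. (2024) obtain a polylogarithmic total gap for degenerate restless bandits. Our fluid bound is also loose, and the total gap tends to zero.

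Monotone policies are usually derived by propagating multimodularity or related properties (Koole 2007), with additional devices for unbounded rates (Bhulai et al. 2014). Theorem 3 shows that the CHS value function violates one of the multimodularity inequalities. We use a local scaling limit instead.

## 2. Model Description

There are $N$ servers, each with exponential service rate $\mu$. New patients arrive as a Poisson process of rate $N\lambda(t)$ on a horizon $[0,H]$. Let $X(t)$ be the number of *Needy* patients, those waiting or in service, and put $Q=X-N$. Waiting costs $hQ^+$ per unit time, with $h>0$, and each return costs $r\ge0$.

At each discharge, the decision maker observes a type $\theta$, drawn independently from a fixed distribution on a Borel space. She chooses an intervention $a$ from a compact set $A_\theta\subset[0,1]$, at a bounded cost $C_\theta(a)$ that is continuous in $a$. Larger values of $a$ are stronger interventions.

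The patient is then *flagged* with probability $\varphi_\theta(a)$, and the flag is observed. An unflagged patient never returns. A flagged patient returns with hazard rate $\nu_\theta(a,s)$ at time $s$ after discharge. The hazard may be integrable, so a flagged patient need not return. The *pool* consists of flagged patients who have not returned.

The state $z$ records the time $t$, the value of $Q$, and the type, intervention, and discharge time of each patient in the pool. Policies are nonanticipating and may randomize. All primitives are Borel measurable. Put
$$F_{\theta,a}(u)=\varphi_\theta(a)\Big(1-e^{-\int_0^u\nu_\theta(a,s)ds}\Big),\qquad f_{\theta,a}=F_{\theta,a}',\qquad G_{\theta,a}(u)=\int_0^uF_{\theta,a}(s)\,ds.$$

**Assumption 1.** We have $\sup_{\theta,a}F_{\theta,a}(\infty)<1$, and there is $L\ge1$ such that, for all $\theta$:

1. $\lambda(\cdot)$ and $\nu_\theta(a,\cdot)$ are bounded by $L$ and $L$-Lipschitz;
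2. $\varphi_\theta(a)$ and $\nu_\theta(a,s)$ are nonincreasing and $L$-Lipschitz in $a$;
3. $F_{\theta,a}(u)-F_{\theta,a'}(u)\ge(a'-a)u/L$ for $a<a'$ and $0\le u\le H$.

The last condition says that a stronger intervention has an effect from the start. The assumption covers the following models.

- *The CHS model.* Take $a=p_u-p$ for $p\in[p_l,p_u]$, $\varphi=p$, and a constant hazard $\nu$. The pool is the Content state.
- *An unobserved Content state.* Take $\varphi=1$ and hazard $pf/(1-pF)$. Here $F$ is a return-time distribution with a bounded Lipschitz density $f$ and $f(0)>0$.
- *Interventions that also delay returns.* Take a finite menu of pairs $(p_i,\nu_i)$, ordered componentwise.

All of these parameters may depend on $\theta$, subject to the common bound $L$.

As in CHS, patients remaining at time $H$ are charged their congestion-free future cost. Let $\psi$ be the unique solution of
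$$\psi=\mathbb E\min_a\{C_\theta(a)+F_{\theta,a}(\infty)(r+\psi)\}.$$
The terminal cost $\Psi$ charges $\psi$ for each Needy patient and $r+\psi$ for each pool patient who will return. Let $c_\theta(a)\ge0$ be the expression in braces minus its minimum over $a$.

Consider accumulated cost plus $\Psi$. An external arrival adds $\psi$, a return adds nothing, and a discharge adds $c_\theta(a)$ in expectation. Hence, up to a constant independent of the policy, the objective from a state at time $t$ is
$$J^\pi(z)=\mathbb E^\pi_z\Big[h\int_t^HQ(s)^+ds+\sum_{\text{discharges}}c_\theta(a)\Big],\qquad V(z)=\inf_\pi J^\pi(z).$$
From now on, "cost" refers to this objective.

### 2.1. The Fluid Model

Suppose the queue will clear in $u$ time units. A patient who returns after a delay $S$ then adds waiting cost $h(u-S)^+$, whose mean is $hG_{\theta,a}(u)$. This gives the one-patient problem
$$g_\theta(u)=\min_{a\in A_\theta}\{c_\theta(a)+hG_{\theta,a}(u)\}.\tag{1}$$
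Let $a_\theta(u)$ be its largest minimizer. It is nondecreasing in $u$, because $G_{\theta,a}-G_{\theta,a'}$ is nondecreasing for $a<a'$.

A *rule* $\alpha$ assigns an action to each type. We write $F_\alpha=\mathbb EF_{\theta,\alpha(\theta)}$, and similarly $f_\alpha$, $G_\alpha$, and $c_\alpha$. Let $a(u)$ be the rule $\theta\mapsto a_\theta(u)$, and put $R(u)=F_{a(u)}(u)$. By the envelope theorem, $g(u):=\mathbb Eg_\theta(u)=h\int_0^uR$.

For a state $z$ at time $t$, let $Nm_z(s)$ be the expected rate of returns from its pool at time $s\ge t$. Define
$$Z_z(v)=\frac QN+\int_t^{t+v}\big(\lambda(s)+m_z(s)-\mu\big)ds+\mu\int_0^vR(s)\,ds,\qquad \Phi_z(u)=Nh\int_0^uZ_z(v)\,dv.\tag{2}$$
Thus $NZ_z(v)$ forecasts the queue at time $t+v$, if all servers stay busy and all interventions are planned for that deadline. Put
$$\bar V(z)=\max_{0\le u\le H-t}\Phi_z(u).$$
The smallest maximizer $u(z)$ is the *clearing time*, or *score*. The **score policy** $\hat\pi$ gives a type-$\theta$ patient the action $a_\theta(u(z))$, where $z$ is the state just before the discharge.

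For an initial state $z_0$ at time $0$, let $\tau=u(z_0)$. The planned return rate at time $s$ from patients discharged by time $t\le s$, and the planned queue, are
$$\rho_t(s)=m_{z_0}(s)+\mu\int_0^tf_{a((\tau-w)^+)}(s-w)\,dw,\qquad q(s)=\frac{Q(0)}N+\int_0^s\big(\lambda(w)+\rho_w(w)-\mu\big)dw.$$

**Definition 1.** The state $z_0$ is *$\delta$-regular* if $0\le Q(0)\le N/\delta$, its pool has at most $N/\delta$ patients, $\tau\le H-\delta$, and
$$q'(s)\le-\delta\quad\text{whenever }q(s)\le\delta,\qquad 0\le s\le H.$$

The planned queue may grow at first. Once it is small, it must drain at a positive rate and must not form again. At a regular state, $u(z_0)$ is the unique zero of $Z_{z_0}$.

## 3. Transient Control

Let $z\oplus\mathrm n$ be the state $z$ with one more Needy patient. Let $z\oplus(\theta,a)$ be the random state obtained by adding a patient who has just received action $a$.

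**Theorem 1.** Under Assumption 1, for each $\delta>0$ there are $K$ and $N_0$, depending only on $(\mu,h,L,H,\delta)$, such that the following hold for all $N\ge N_0$ and all $\delta$-regular $z_0$, with $\tau=u(z_0)$.

(i) $0\le J^{\hat\pi}(z_0)-V(z_0)\le K/N$.

(ii) $\tau/K-K/N\le V(z_0)-\bar V(z_0)\le K$.

(iii) For all $\theta$ and $a\in A_\theta$,
$$\big|V(z_0\oplus\mathrm n)-V(z_0)-h\tau\big|\le\frac KN,\qquad\big|\mathbb EV(z_0\oplus(\theta,a))-V(z_0)-hG_{\theta,a}(\tau)\big|\le\frac KN.$$

By (ii), randomness has a cost of order one when the initial queue is of order $N$. By (i), no policy avoids more than $K/N$ of what the score policy pays for it. By (iii), an action that is optimal for the exact problem solves (1) to within $2K/N$.

The proof must resolve a circularity. Marginal costs depend on when the optimal policy clears the queue, and that time depends on later optimal decisions. With switching control, an error can be amplified on each pass through this loop. We use the direction of the errors. Too little intervention can only delay clearing, and too much can only advance it. Moreover, a switching level causes too much intervention only at scores below that level. This leads to a recursion for the errors, (EC.6), whose solution is bounded for every intervention cost.

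## 4. The Exact Optimal Policy of the Erlang-R Model

We now take the CHS model with arrival rate $N\lambda$, return probabilities $0<p_l<p_u<1$, a continuous convex cost $C$, and their stability condition
$$\sigma_0:=\mu(1-p_u)-\lambda>0.\tag{3}$$
The state is $(x,y)$, the numbers of Needy and Content patients. Put $G(u)=u-(1-e^{-\nu u})/\nu$. The equation $Z_z(u)=0$ becomes
$$x-N+(1-e^{-\nu u})y=N\big[(\mu-\lambda)u-\mu g(u)/h\big],$$
which is the line equation in Theorem 1 of CHS. In congested states and for large $H$, the score policy is therefore their fluid policy, and $\bar V+\Psi$ is their bias-optimal value function, up to an additive constant. We break ties in their policy toward the stronger intervention.

Let $V_T(x,y)$ be the exact value with horizon $T$, and let $b_T(x,y)=V_T(x,y+1)-V_T(x,y)$. At a discharge that leaves state $(x,y)$ with time $T$ remaining, the optimal return probabilities are the minimizers of $c(p)+p\,b_T(x,y)$.

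**Theorem 2.** Assume (3), and let $\mathcal K\subset(1,\infty)\times[0,\infty)$ be compact. For every sufficiently large $H$, there are $K$ and $N_0$ such that the following hold for $N\ge N_0$ and $(x,y)\in N\mathcal K$, with $u=u(x,y)$.

(i) Over the horizon $H$, the CHS fluid policy is within $K/N$ of optimal.

(ii) For all $T\ge H$,
$$1/K\le V_T(x,y)-V_T(0,0)-\bar V(x,y)\le K.$$

(iii) For all $T\ge H$,
$$|V_T(x+1,y)-V_T(x,y)-hu|\le K/N,\qquad |b_T(x,y)-hG(u)|\le K/N.$$
In particular, every optimal action is fluid optimal at some state $(x',y)$ with $|x'-x|\le K$.

The bounds in (ii) and (iii) are uniform in $T$, so they pass to any limit of the relative values as $T\to\infty$. The state fluctuates by order $\sqrt N$ around its fluid path, yet the fluid lines locate the optimal boundaries to within $O(1)$ patients. The next result shows that the optimal policy is ordered even at that finer scale.

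**Theorem 3.** Assume (3), and let $\mathcal K\subset(1,\infty)\times(0,\infty)$ be compact. There are $T_*$ and $N_0$ such that, for all $N\ge N_0$, $T\ge T_*$, and $(x,y)\in N\mathcal K$,
$$b_T(x,y)<b_T(x,y+1)<b_T(x+1,y).$$
Consequently, on this set the optimal return probability is nonincreasing in $x$ and in $y$. It also does not increase when a Content patient becomes Needy.

For piecewise linear $C$, an optimal policy on this set is therefore a surge protocol. It uses only the breakpoints and endpoints of $C$, and its levels are separated by monotone switching curves within $O(1)$ of the CHS lines. The second inequality is the strict reverse of a multimodularity inequality.

## 5. Discussion and Future Work

For recovery from one congestion episode, the clearing time contains essentially all the information in the state that matters for interventions. Personalized predictions enter the policy in two places: the forecast (2) and the one-patient problem (1).

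### 5.1. Model Extensions

We assume exponential service times and types drawn afresh at each discharge. Persistent types and type-dependent lengths of stay would make the composition of the queue matter. Assumption 1(3) excludes return-time densities that vanish at zero, including those with a minimum delay. We have not proved the results in these cases.

### 5.2. Technical Extensions

Our constants are not uniform as the drain rate tends to zero, so the theorems do not cover heavy traffic. They also do not cover states with idle servers from which a queue will later form. The constants are not optimized, and we do not claim that the rate $1/N$ is attained in every instance. Monotonicity for every $N$ and every state remains open.

---

# E-Companion: Proofs

In Sections EC.1–EC.4, we fix a $\delta$-regular state $z_0$ and its plan $(\tau,\rho,q)$. The letter $K$ and the notation $O(\cdot)$ denote bounds that depend only on $(\mu,h,L,H,\delta)$, and $N$ is sufficiently large. We choose four constants in the order $\eta$, $K_0$, $M$, $Y$. Until the end of Section EC.3, $K$ does not depend on $M$ or $Y$.

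We write $\mathcal L$ for the drift of a function of the state under the current rule $\alpha$, including its time derivative. We use the dynamic programming principle and measurable selection of nearly optimal controls in their standard forms (Bertsekas and Shreve 1978).

## EC.1. Preliminaries

Set $a_\theta(u)=\min A_\theta$ for $u<0$ and $a_\theta(u)=a_\theta(H)$ for $u>H$. Put
$$\bar a(u)=\mathbb Ea_\theta(u),\qquad\Gamma(u)=u+\bar a(u),\qquad\Gamma_k(u)=\Gamma(u+k/N)-\Gamma(u-k/N).$$
By Assumption 1, $F$ and $f$ are $K$-Lipschitz in $(a,u)$ for $u\le H$. Moreover,
$$|F_{\theta,a}(u)-F_{\theta,a'}(u)|\le Ku|a-a'|,\qquad|R(u)-R(v)|\le K|\Gamma(u)-\Gamma(v)|.\tag{EC.1}$$
For $w<w'$ we have $R(w')-R(w)\le\int_w^{w'}f_{a(w)}(s)\,ds$, because $a(w')\ge a(w)$. Summing over a partition and refining it gives
$$R(v)\le\int_0^vf_{a(w)}(w)\,dw.\tag{EC.2}$$

**Lemma 1.** From any state $z$, under any policy, and for any stopping time $\zeta\le H$,
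$$\mathbb E[\text{cost up to }\zeta+\bar V(z_\zeta)]\ge\bar V(z).$$

*Proof.* Fix a deadline $s$, and write $v=s-t\ge0$. By (2),
$$\Phi_{z_t}(v)=hvQ+hN\int_t^s(s-w)(\lambda+m_{z_t})(w)\,dw+\mu N\int_0^v\big(g(w)-hw\big)dw.$$
The second term compensates external arrivals and returns. A discharge changes the expression by $hG_\alpha(v)-hv$ in expectation. The drift plus the cost rate is therefore
$$h(Q^+-Q)+\mu(X\wedge N)\big(c_\alpha+hG_\alpha(v)-hv\big)-\mu N\big(g(v)-hv\big).\tag{EC.3}$$
This is nonnegative, since $c_\alpha+hG_\alpha(v)\ge g(v)$ and $g(v)\le hv$. Choose the deadline that attains $\bar V(z)$, and use $\bar V(z_\zeta)\ge\Phi_{z_\zeta}((s-\zeta)^+)$. ∎

Note that (EC.3) vanishes if $Q\ge0$ and $\alpha=a(v)$.

For a state $z$ at time $t$, define its distance from the plan by
$$d(z)=\Big|\frac QN-q(t)\Big|+\sup_{s\in[t,H]}|m_z(s)-\rho_t(s)|+\Big(\frac{|\text{pool}|}N-\frac1\delta-2\mu H\Big)^+.$$
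Let $\mathcal T=\{d\le3\eta,\ Q\ge-1\}$. A state is *live* if $d<2\eta$ and $Q\ge1$. In $\mathcal T$, events occur at rate at most $KN$, and $m_z$ is bounded and $K$-Lipschitz. One event changes $d$ by at most $K/N$, and changes $Z_z$ by a $K/N$-Lipschitz function bounded by $1/N$. Almost everywhere, $Z_z'=-\sigma_z$, where
$$\sigma_z(v)=\mu-\lambda(t+v)-m_z(t+v)-\mu R(v)\le\mu.$$

**Lemma 2.** There are $\eta_1>0$ and $K_1$ such that the following hold for all sufficiently small $\eta$ and all $z\in\mathcal T$.

(a) $\sigma_z(v)\ge\delta/2$ if $v\ge0$ and $|t+v-\tau|\le\eta_1$.

(b) $|t+u(z)-\tau|\le K_1\eta$, and $u(z)>0$ if and only if $Q>0$. If $Q\ge0$, then $u(z)$ is the unique zero of $Z_z$.

*Proof.* With $s=t+v$, the definitions give
$$Z_z(v)-q(s)=\frac QN-q(t)+\int_t^s(m_z-\rho_t)+\mu\int_t^s\big[F_{a(s-w)}-F_{a((\tau-w)^+)}\big](s-w)\,dw.$$
The last integral is nonnegative for $s\le\tau$ and nonpositive for $s\ge\tau$. Taking $z=z_0$ gives $q(\tau)=Z_{z_0}(\tau)$. This is zero because $\tau<H$ is a maximizer and $Q(0)\ge0$. Regularity now implies
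$$q(s)\ge\delta\min(1,\tau-s)\quad(s\le\tau),\qquad q(s)\le-\delta(s-\tau)\quad(s\ge\tau).$$
It follows that $Z_z(v)>0$ for $s<\tau-K\eta$ and $Z_z(v)<0$ for $s>\tau+K\eta$. It also follows that $t\le\tau+K\eta$, and that $|t-\tau|\le K\eta$ if $Q\le0$.

Since $\bar a$ is monotone with values in $[0,1]$, (EC.2) gives
$$\rho_s(s)-\rho_t(s)=\mu\int_0^vf_{a((\tau-s+w)^+)}(w)\,dw\ge\mu R(v)-K|s-\tau|.$$
Hence $\sigma_z(v)\ge-q'(s)-3\eta-K|s-\tau|$. As $q$ is Lipschitz, $q'\le-\delta$ on $[(\tau-\eta_1)^+,H]$ for small $\eta_1$. This proves (a). Part (b) follows from (a) and the signs above. ∎

Let $z,z'\in\mathcal T$ be states at the same time, and suppose $z$ has $Q\ge0$. Put $u=u(z)$ and $\gamma=|Z_{z'}(u)|$. Lemma 2 gives
$$|u(z')-u|\le2\gamma/\delta,\qquad0\le\bar V(z')-\Phi_{z'}(u)\le Nh\gamma^2/\delta.\tag{EC.4}$$
If $z'$ also has $Q\ge0$, the last difference is at least $Nh\gamma^2/(2\mu)$.

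At a live state under $\hat\pi$, (EC.3) vanishes at $v=u(z)$. By the envelope theorem, $\mathcal L\bar V$ plus the cost rate equals the rate-weighted sum of $\bar V(z')-\Phi_{z'}(u)$ over the possible jumps. Every jump has $\gamma\le1/N$, and every discharge has $\gamma\ge e^{-LH}/N$. Thus there is $K_0$ such that
$$1/K_0\le\mathcal L\bar V+\text{cost rate}\le K_0\qquad\text{under }\hat\pi\text{ at live states}.\tag{EC.5}$$

## EC.2. The Score Process

For a constant $M\ge1$ to be chosen, define
$$e_0=M,\qquad e_{j+1}=e_j+M\Big[\bar a\Big(\frac{j+Me_j}N\Big)-\bar a\Big(\frac{j-1}N\Big)\Big].\tag{EC.6}$$

**Lemma 3.** For all $j$ and $N$, we have $Me_j\le Y:=M^2\exp(M(M+2))$.

*Proof.* The sequence is nondecreasing, and
$$\log\frac{e_j}{e_0}\le\sum_i\frac{e_{i+1}-e_i}{e_i}\le M\int\sum_{i:\ i-1\le Nv\le i+Me_i}\frac1{e_i}\ d\bar a(v).$$
For fixed $v$, let $i_0$ be the smallest index in the inner sum. The sum has at most $Me_{i_0}+2$ terms, each at most $1/e_{i_0}$, so it is at most $M+2$. The measure $d\bar a$ has mass at most one. ∎

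A *strategy* is a policy together with a stopping time $\zeta$. It is *tame* if it stops no later than the first non-live state, and if its rule at each live state satisfies
$$a(u-e_j/N)\le\alpha\le a(u+Me_j/N),\qquad u=u(z),\quad j=\lceil Nu\rceil.\tag{EC.7}$$
The score policy satisfies (EC.7). Write $u_t=u(z_t)$ and $\tau_t=t+u_t$.

At a live state all servers are busy, so for fixed $v$,
$$\mathcal LZ_z(v)=\lambda(t+v)+m_z(t+v)-\mu+\mu F_\alpha(v)=-\sigma_z(v)+\mu\big(F_\alpha(v)-R(v)\big).\tag{EC.8}$$
For a jump from $z$ to $z'$, we have $Z_z(u)=Z_{z'}(u')=0$ and $|u'-u|\le K/N$. By (EC.1),
$$\sigma_z(u)(u'-u)=Z_{z'}(u)-Z_z(u)+O(\Gamma_K(u)/N).$$
Between jumps, $u_t$ is Lipschitz, and one-sided implicit differentiation gives $\sigma_z(u)\dot u=\partial_tZ_{z_t}(u)+O(\Gamma_K(u))$. Combining these identities yields
$$\mathcal L\tau_t=\frac{\mu\big(F_\alpha(u_t)-R(u_t)\big)}{\sigma_{z_t}(u_t)}+O(\Gamma_K(u_t)).\tag{EC.9}$$

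In the next two lemmas, a tame strategy starts at time $t_0$ from a state in $\mathcal T$ with score $u_0$.

**Lemma 4.** For every integer $i$ and every fixed $k\ge1$,
$$\mathbb E\int_{t_0}^\zeta\mathbf 1\{\lceil Nu_t\rceil=i\}\,dt\le\frac KN,\qquad\mathbb E\int_{t_0}^\zeta\mathbf 1\{u_t\ge u_0-k/N\}\,dt\le\frac{Ke^{Kk}}N.$$
Consequently, $\mathbb E\int_{t_0}^\zeta\Gamma_k(u_t)\,dt\le Kk/N$.

*Proof.* We may assume that the initial state is live. Take $v=i/N$ for the first bound and $v=u_0$ for the second. By Lemma 2(b), the integrand vanishes outside the time interval $I=\{t:|t+v-\tau|\le2K_1\eta\}$. On $I$ we have $|u_t-v|\le3K_1\eta$.

Put $w=(u_t-Y/N)^+$. By (EC.7), $F_\alpha(v)\le R(w)+K|v-w|$. Hence, on $I$,
$$\mathcal LZ_z(v)\le-\sigma_z(w)+K|v-w|\le-\delta/4.$$
Here we fix $\eta$ sufficiently small, independently of $Y$, and take $N$ large.

The process $NZ_{z_t}(v)$ has jumps of size at most one, at rate at most $KN$. For a small constant $\kappa>0$, the process $E_t=\exp(\kappa NZ_{z_t}(v))$ therefore satisfies $\mathcal LE\le-NE/K$ on $I$.

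For the second bound, we have $t_0\in I$ and $E_{t_0}=1$, and $E_t\ge e^{-\kappa\mu k}$ when $u_t\ge v-k/N$. Dynkin's formula gives the claim. For the first bound, $|NZ_{z_t}(v)|\le\mu$ on the event in question. Apply Dynkin's formula on $I$ to the bounded concave function $\min(E_t,e^{\kappa(\mu+1)})$ of $E_t$.

The last statement follows by summing over $i$, since $\Gamma$ is monotone and $u_t\le H$. ∎

**Lemma 5.** Let $|j-Nu_0|\le K$, and put $\Xi=\sup_{t_0\le t\le\zeta}|\tau_t-\tau_{t_0}|$. Then
$$-\frac{Ke_j}{MN}\le\mathbb E\tau_\zeta-\tau_{t_0}\le\frac{Ke_j}N,\qquad\|\Xi\|_4\le K\sqrt{\frac{u_0+1/N}N}.$$
These bounds also hold conditionally on the return time of any one patient in the initial pool.

*Proof.* The drift (EC.9) is bounded. By Lemma 4, its error term contributes $O(1/N)$ in expectation, and so do the times at which $\lceil Nu_t\rceil\ge j$.

When $\lceil Nu_t\rceil=i<j$, (EC.7) places the main term of (EC.9) between
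$$-K\Big[\bar a\Big(\frac{i+Me_i}N\Big)-\bar a\Big(\frac{i-1}N\Big)\Big]\qquad\text{and}\qquad K\Big[\bar a\Big(\frac iN\Big)-\bar a\Big(\frac{i-1-e_j}N\Big)\Big].$$
The first brackets sum over $0\le i<j$ to $e_j/M-1$, by (EC.6). The second brackets sum to at most $e_j+2$. Lemma 4 gives the bounds on the mean.

For the moment bound, write $\tau_t-\tau_{t_0}$ as a martingale plus its drift integral. The martingale has jumps $O(1/N)$ and predictable variation at most $K(\zeta-t_0)/N$. By (EC.1), the drift integral is bounded in absolute value by
$$KA_K+K\big(\sup_tu_t\big)A_Y,\qquad\text{where }A_k=\int_{t_0}^\zeta\Gamma_k(u_t)\,dt.$$
Lemma 4 applies after any stopping time, so the conditional expected remainder of $A_k$ is always at most $Kk/N$. The energy inequality states that a continuous increasing process starting at zero, whose conditional expected remainder is at most $\beta$, has $n$th moment at most $n!\beta^n$ (Dellacherie and Meyer 1982, Chapter VI). Thus $\|A_k\|_8\le Kk/N$.

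Take $N\ge Y^2$. The Burkholder–Rosenthal inequality first gives $\|\Xi\|_8\le K/\sqrt N$. Both $\zeta-t_0$ and $\sup_tu_t$ are at most $u_0+\Xi$. Applying the inequality again gives
$$\|\Xi\|_4\le K\sqrt{\frac{u_0+\|\Xi\|_4}N}+\frac KN+K\big(u_0+N^{-1/2}\big)\frac YN,$$
which implies the claim.

Conditioning on one return time replaces a jump of bounded intensity by at most one jump at a fixed time. It changes (EC.8) and (EC.9) by $O(1/N)$. The fixed jump moves $\tau_t$ by $O(1/N)$ and multiplies $E_t$ by at most $e^\kappa$. Both proofs therefore apply with larger constants. ∎

## EC.3. An Auxiliary Stopping Problem

We localize the problem by allowing the decision maker to stop at a penalty. Define
$$\Pi(z)=K_0\,u(z)\min\{1,(2-d(z)/\eta)^+\},$$
$$W_n(z)=\inf\ \mathbb E\big[\text{cost up to }\zeta+\bar V(z_\zeta)+\Pi(z_\zeta)\big].$$
The infimum is over all strategies that stop by time $H$ and no later than just after the $n$th discharge. By Lemma 1, $W_n\ge\bar V$. At non-live states of $\mathcal T$ we have $\Pi=0$, so stopping there is optimal.

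**Lemma 6.** If $M$ is sufficiently large, the following hold for every $n$.

(a) On $\mathcal T$, the infimum defining $W_n$ may be restricted to tame strategies.

(b) Consider a type-$\theta$ discharge from a live state with score $u$. Let $U(a)$ be the expected value of $W_n$ just after action $a$. Every minimizer of $c_\theta+U$ satisfies (EC.7), and
$$\big|U(a)-U(a')-h\big(G_{\theta,a}(u)-G_{\theta,a'}(u)\big)\big|\le KY|a-a'|/N.\tag{EC.10}$$

*Proof.* Part (a) is trivial for $n=0$. Parts (a) and (b) for $n$ give (a) for $n+1$, by dynamic programming at the first discharge. It remains to derive (b) from (a).

Let the discharge occur at time $t$. Fix $a<a'$, and put
$$\varepsilon=a'-a,\qquad\omega=u+1/N,\qquad j=\lceil Nu\rceil,\qquad\Delta=G_{\theta,a}-G_{\theta,a'},$$
with $\Delta=0$ on negative arguments.

*Step 1: Coupling.* Consider two systems in which this patient receives $a$ and $a'$, respectively. Generate the two flags from one uniform variable. Generate the return delays $S\le S'$ by thinning one Poisson process, with delay $\infty$ if there is no return. Let $\xi$ consist of the flags and $(S,S')$.

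In the joint filtration, each copy of the patient retains its own hazard. Either system can simulate the other in real time using auxiliary randomness. Let $\mathcal E$ be the event that the flags differ, or that $S<S'$ and $S\le H$. Assumption 1 gives $\mathbb P(\mathcal E)\le K\varepsilon$. It also shows that, restricted to $\{S<S'\}$, both $S$ and $S'$ have densities at most $K\varepsilon$ on $[0,H]$.

Choose either system as the *leader*, and let it use a nearly optimal tame strategy. The other system copies its actions and its stopping time $\zeta$. Before $\zeta$, the leader has $Q\ge1$ and the follower has $Q\ge0$. All servers are busy in both, so all other arrivals, discharges, types, and returns can be taken to be the same. At $\zeta$, both states lie in $\mathcal T$.

Let $D$ be the total cost of the $a$-system minus that of the $a'$-system, including the terminal payments. Up to an arbitrarily small error, $\mathbb ED$ bounds $U(a)-U(a')$ from above when the $a'$-system leads, and from below when the $a$-system leads.

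*Step 2: The cost difference.* Let $w=\tau_\zeta-t$, computed in the leader. The holding costs differ by $h\int_0^{\zeta-t}\mathbf 1\{S\le s<S'\}ds$. At the leader's score $u_\zeta$, the two values of $\Phi$ differ by
$$h\int_{\zeta-t}^w\mathbb P(S\le s<S'\mid\mathcal F_\zeta)\,ds,$$
and the two values of $Z$ differ by $\mathbb P(S\le w<S'\mid\mathcal F_\zeta)/N$. The two values of $d$ differ by at most $K(\varepsilon+\mathbf 1_{\mathcal E})/N$. Using (EC.4) for $\bar V$ and $\Pi$, and $u_\zeta\le w$, we get
$$\Big|\mathbb ED-h\,\mathbb E\big[(w-S)^+-(w-S')^+\big]\Big|\le\frac KN\Big(\mathbb P(S\le w<S')+\mathbb E\big[w(\varepsilon+\mathbf 1_{\mathcal E})\big]\Big).\tag{EC.11}$$

The leader starts with a score within $K/N$ of $u$. Let $\bar w=\mathbb E[w\mid\xi]$. Lemma 5, applied conditionally on $\xi$, gives
$$u-\frac{Ke_j}{MN}\le\bar w\le u+\frac{Ke_j}N,\qquad\mathbb E\big[(w-u)^4\mid\xi\big]\le\varrho^4,\qquad\varrho:=K\sqrt{\omega/N}\le K\omega.$$
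In particular, $\mathbb E[w(\varepsilon+\mathbf 1_{\mathcal E})]\le K\varepsilon\omega$. The density bound and Markov's inequality give $\mathbb P(S\le w<S')\le K\varepsilon(u+\varrho)$. So the right side of (EC.11) is at most $K\varepsilon\omega/N$.

For every $s$,
$$0\le\mathbb E[(w-s)^+\mid\xi]-(\bar w-s)^+\le\mathbb E\big[(|w-\bar w|-|\bar w-s|)^+\mid\xi\big]\le K\min\Big\{\varrho,\frac{\varrho^4}{|s-u|^3}\Big\}.$$
The last function has integral at most $K\varrho^2$. By the density bounds, replacing $w$ by $\bar w$ on the left of (EC.11) costs at most $K\varepsilon\omega/N$.

The map $v\mapsto(v-S)^+-(v-S')^+$ is nondecreasing, and its expectation at a fixed $v$ is $\Delta(v)$. We conclude that
$$h\Delta\Big(u-\frac{Ke_j}{MN}\Big)-\frac{K\varepsilon\omega}N\le U(a)-U(a')\le h\Delta\Big(u+\frac{Ke_j}N\Big)+\frac{K\varepsilon\omega}N,\tag{EC.12}$$
where $K\ge1$ does not depend on $M$. This proves (EC.10). It also shows that $U$ is continuous, so minimizers exist.

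*Step 3: Closing the induction.* By Assumption 1(3), $\Delta'(s)\ge\varepsilon s/L$. Take $M\ge4K$. Then
$$\Delta\Big(u+\frac{Me_j}N\Big)-\Delta\Big(u+\frac{Ke_j}N\Big)\ge\frac{\varepsilon\omega M}{2LN}.$$
If $u\ge e_j/N$, integration over $[u-e_j/(2N),\,u-e_j/(4N)]$ gives
$$\Delta\Big(u-\frac{Ke_j}{MN}\Big)-\Delta\Big(u-\frac{e_j}N\Big)\ge\frac{\varepsilon\omega M}{16LN}.$$
Fix $M$ so large that $hM/(16L)>K$. Then (EC.12) implies, for all $a<a'$,
$$U(a)-U(a')<h\Delta(u+Me_j/N),$$
$$U(a)-U(a')>h\Delta(u-e_j/N)\qquad\text{if }u\ge e_j/N.$$
By the first inequality and (1), any action above $a_\theta(u+Me_j/N)$ has a strictly larger value of $c_\theta+U$ than that action. By the second, the same is true of any action below $a_\theta(u-e_j/N)$. If $u<e_j/N$, no such action exists. This proves (EC.7). ∎

From now on, $K$ may depend on the fixed constants $M$ and $Y$.

## EC.4. Proof of Theorem 1

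Let $z$ be $z_0$, or $z_0$ with one added patient. Run $\hat\pi$ from $z$, and let $T_0$ be the first time at which $Q=0$ or $d\ge\eta$.

**Lemma 7.** We have $\mathbb P(Q(T_0)\ne0)\le K/N^2$, and the expected cost after $T_0$ is at most $K/N$.

*Proof.* Except with probability $e^{-N/K}$, there are at most $2\mu HN$ discharges. We stop all processes below when that number is exceeded, so event rates are at most $KN$.

For fixed $s$, the process $D_t(s)=m_{z_t}(s)-\rho_t(s)$ starts at $O(1/N)$. Its increment is a martingale plus
$$\mu\int_0^t\Big[\frac{X(w)\wedge N}Nf_{a(u_w)}-f_{a((\tau-w)^+)}\Big](s-w)\,dw.\tag{EC.13}$$
For $t\le T_0$, the difference $Q(t)/N-q(t)$ is $O(1/N)$, plus a martingale, plus $\int_0^tD_w(w)\,dw$.

Fix a small constant $\eta'>0$. These martingales have jumps $O(1/N)$, so each stays within $\eta'$ of zero except with probability $e^{-N/K}$. Since $D_t(\cdot)$ is Lipschitz, it suffices to use a grid of values of $s$ with mesh $\eta'$.

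By Lemma 5, $|\tau_t-\tau|\le\eta'$ on $[0,T_0]$ except with probability $K/N^2$. On that event, monotonicity of $\bar a$ bounds the absolute value of (EC.13) by $K\eta'$. Hence $d\le K\eta'<\eta$ through time $T_0$. It follows that $Q(T_0)=0$ and $T_0\ge\tau-\eta'$.

Continue from such a state. Let $T_1$ be the first later time at which $\sup_sD_t(s)>\delta/4$. For $t\in[T_0,T_1)$ and $s=t+v$,
$$\mu R(v)\le\mu F_{a(0)}(v)\le\rho_s(s)-\rho_t(s)+K\eta'.$$
Thus $\sigma_{z_t}(v)\ge\delta/2$ for all $v$. This gives $u_t\le2Q^+/(\delta N)$. The total cost rate is then at most $hQ^++\mu Ng(u_t)\le KQ^+$.

Taking $v=0$ shows that $Q$ has drift at most $-\delta N/4$ when $Q\ge-\delta N/(4\mu)$. For small $\kappa>0$, we obtain $\mathcal Le^{\kappa Q}\le-Ne^{\kappa Q}/K+e^{-N/K}$. Therefore
$$\mathbb E\big[e^{\kappa Q(T_0+s)};\ T_0+s<T_1\wedge H\big]\le e^{-Ns/K}+e^{-N/K}.$$
The expected cost on $[T_0,T_1\wedge H]$ is thus at most $K/N$. In addition, the time spent with $Q>0$ in this interval is at most $2\eta'$, except with probability $e^{-N/K}$.

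When $Q\le0$ and $w\ge\tau$, the integrand in (EC.13) is nonpositive. Hence $D_t(s)\le K\eta'<\delta/4$ through $T_1\wedge H$, and $T_1$ does not occur by time $H$.

The exceptional events have total probability $O(N^{-2})$. Each score action costs at most $hH$. So the total cost is at most $K(N+\Lambda)$, where $\Lambda$ is a Poisson variable of mean $O(N)$ counting arrivals and potential discharges. The exceptional events therefore contribute $O(1/N)$. ∎

*Proof of Theorem 1(i).* Take $n=\lceil2\mu HN\rceil$. Any policy can be stopped at the earlier of $H$ and its $n$th discharge. The penalty is zero at $H$ and is always at most $K_0H$. By Lemma 1,
$$W_n(z)\le V(z)+e^{-N/K}.\tag{EC.14}$$

Next, construct a tame strategy as follows. Between discharges, use stopping rules that are $N^{-2}$-optimal in the dynamic programming equations for $W_n,W_{n-1},\dots$. At each discharge, use the score action in place of an optimal action $a^*$. By (1), (EC.7), and (EC.10), this substitution loses at most
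$$\frac KN|a_\theta(u)-a^*|\le\frac KN\big[a_\theta(u+Y/N)-a_\theta(u-Y/N)\big].$$
Discharges occur at rate $\mu N$. By Lemma 4, the expected total loss is at most $K\,\mathbb E\int\Gamma_Y(u_t)\,dt\le K/N$. Telescoping gives a stopping time $\zeta$ for $\hat\pi$ such that
$$\mathbb E\big[\text{cost up to }\zeta+\bar V(z_\zeta)+\Pi(z_\zeta)\big]\le W_n(z)+K/N.\tag{EC.15}$$

Put $\zeta'=\zeta\wedge T_0$. By Lemma 5, $\mathbb E(T_0-\zeta')\le\mathbb E[u_\zeta;\zeta<T_0]+K/N$. On $\{\zeta<T_0\}$ we have $\Pi(z_\zeta)=K_0u_\zeta$. Applying Lemma 7, (EC.5), and Lemma 1 in turn gives
$$\begin{aligned}J^{\hat\pi}(z)&\le\mathbb E[\text{cost up to }T_0+\bar V(z_{T_0})]+K/N\\&\le\mathbb E[\text{cost up to }\zeta'+\bar V(z_{\zeta'})]+K_0\,\mathbb E(T_0-\zeta')+K/N\\&\le\mathbb E[\text{cost up to }\zeta+\bar V(z_\zeta)+\Pi(z_\zeta)]+K/N.\end{aligned}$$
Together with (EC.14) and (EC.15), this proves (i). It also proves
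$$|V(z)-W_n(z)|\le K/N.\tag{EC.16}$$

*Proof of Theorem 1(ii).* Both $u$ and $\bar V$ vanish at $T_0$ when $Q(T_0)=0$. Lemmas 5 and 7 therefore give $\mathbb E\bar V(z_{T_0})\le K/N$ and $\mathbb ET_0=\tau+O(1/N)$. Integrating (EC.5) up to $T_0$ yields
$$\tau/K_0-K/N\le J^{\hat\pi}(z_0)-\bar V(z_0)\le K.$$
Now apply (i).

*Proof of Theorem 1(iii).* Repeat Steps 1 and 2 of Lemma 6 for systems with and without the added patient. Thus $S'=\infty$, and $\varepsilon$ is replaced by one. This gives
$$\mathbb EW_n(z_0\oplus(\theta,a))-W_n(z_0)=hG_{\theta,a}(\tau)+O(1/N).$$
For an added Needy patient, take $S=0$. The main term in (EC.11) is then $h\,\mathbb Ew=h\tau+O(1/N)$, and the right side is $O(1/N)$. In both cases, (EC.16) transfers the estimate to $V$. ∎

## EC.5. Proof of Theorem 2

Constants now depend on the CHS parameters, $\mathcal K$, and $H$. We enlarge $\mathcal K$ slightly so that the estimates also cover neighboring states.

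*Regularity.* We have $Z_z(v)\le(x+y)/N-\sigma_0v$, so $\tau$ is bounded on $N\mathcal K$ independently of $H$. The planned queue satisfies $q''\le-\nu(q'+\sigma_0)$ almost everywhere.

Take $\delta\le\sigma_0/2$. Then $q'$ spends at most $2\delta/(\nu\sigma_0)$ time in $(-\delta,0]$, and once it is at or below $-\delta$ it stays there. Until then, $q\ge q(0)-2\delta^2/(\nu\sigma_0)$. This exceeds $\delta$ for small $\delta$, uniformly on $\mathcal K$. So all states in $N\mathcal K$ are $\delta$-regular for large $H$.

*Part (i).* Outside the exceptional events of Lemma 7, each visited state is of one of two kinds. If $Q>0$, its score solves the CHS line equation. If $Q\le0$, then $N\lambda+\nu y<N\mu$, and both policies use the equilibrium action $a(0)$. The two policies therefore agree outside those events. Since $c$ is bounded, their expected costs differ by $O(1/N)$.

*Parts (ii) and (iii).* Write $\mathbf 0=(0,0)$. We show that
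$$|V_T(z)-V_T(\mathbf 0)-V_H(z)|\le e^{-N/K}\qquad(T\ge H,\ z\in N\mathcal K).\tag{EC.17}$$

Costs are nonnegative, so $V_T$ is nondecreasing in $T$. Also, $V_T(z)\ge V_T(\mathbf 0)$. Indeed, an initially empty system can simulate the patients of $z$ with lowest preemptive priority and follow any policy for $z$ at no greater cost.

Choose $\gamma\in(0,1/2)$ with $2(1+\mu)\gamma<\sigma_0$, and let
$$\mathcal O=\{x\le(1-\gamma)N,\ \nu y\le(\mu p_u+\gamma)N\}.$$
Under every policy, the Content state has drift at most $\mu p_uN-\nu y$. While $\nu y\le(\mu p_u+2\gamma)N$, the Needy state has drift at most $-N/K$ above $(1-2\gamma)N$. Exponential martingale bounds give the following facts, each with failure probability at most $e^{-N/K}$ under every policy.

(A) From $\mathcal O$, the Needy state stays below $N$ until time $N$.

(B) For fixed $k$ and every sufficiently large fixed $t$, a system started with $x+y\le kN$ is in $\mathcal O$ at time $t$.

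Take $H$ large enough that (B) applies at $t=H$ from $N\mathcal K$ and from $\mathbf 0$.

Choose $\beta>1$ with $\mu(1-\beta p_u)>\lambda$. For a suitable $k$, the function $(x+\beta y)^2$ has drift at most $-N(x+\beta y)/K$ outside $\{x+\beta y\le kN\}$. Repeated use of (B) then shows that, under a zero-cost action, the expected cost of reaching $\mathcal O$ is at most $K(N+x+y)^2$.

Put $\chi(z)=\sup_{s\le T}[V_s(z)-V_s(\mathbf 0)]$ and $\chi^*=\max_{\mathcal O}\chi<\infty$. We have shown that
$$\chi(z)\le K(N+x+y)^2+\chi^*.$$

From $z\in\mathcal O$, follow an optimal policy for the empty system, and give the initial patients a zero-cost action at each of their discharges. The two systems incur equal costs until the Needy state reaches $N$. Stop at that time, at time $N$, at the horizon, or when all initial patients have left for good, whichever comes first.

Patient lifetimes without waiting have exponential tails. By (A), the continuation values are equal except with probability $e^{-N/K}$. Otherwise they differ by at most $\chi$ of the larger state. Absorbing polynomial factors, we get $\chi^*\le e^{-N/K}(1+\chi^*)$. Hence $\chi^*$ is exponentially small, uniformly in $T$.

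By (B), it follows that $\mathbb E\chi(z_H)\le e^{-N/K}$ from $N\mathcal K$ and from $\mathbf 0$. Dynamic programming gives, for those states,
$$V_H(z)+V_{T-H}(\mathbf 0)\le V_T(z)\le V_H(z)+V_{T-H}(\mathbf 0)+e^{-N/K}.$$
By (A), $V_H(\mathbf 0)\le e^{-N/K}$. This proves (EC.17).

On $N\mathcal K$, the score $u$ is bounded away from zero. The inequalities in (ii) and (iii) now follow from Theorem 1, using $\mathbb EV_H(z\oplus p_u)-V_H(z)=p_ub_H(z)$. Since $G'(u)$ is bounded away from zero, $b_T=hG(u')$ for some $u'$ with $|u'-u|\le K/N$. Finally, $|Z_z(u')|\le\mu|u'-u|$, so changing $x$ by at most $K$ makes $u'$ the clearing time. ∎

## EC.6. Proof of Theorem 3

Take $H$ as in Theorem 2 for a compact neighborhood of $\mathcal K$, and put $T_*=H+1$. Let $\mathbf e_1,\mathbf e_2$ be the coordinate vectors. Suppose the theorem fails. Then there are $\mathbf e\in\{\mathbf e_2,\mathbf e_1-\mathbf e_2\}$ and a sequence $N\to\infty$, with horizons $T\ge T_*$ and states $z_N$ in or adjacent to $N\mathcal K$, such that
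$$b_T(z_N+\mathbf e)\le b_T(z_N).$$

Pass to a subsequence with $z_N/N\to(\bar x,\bar y)$ and $u(z_N)\to v>0$. Let $\hat g(b)=\min_p\{c(p)+pb\}$, and let $p^-\ge p^+$ be the left and right slopes of this concave function at $hG(v)$. Put
$$\bar F=1-e^{-\nu v},\qquad\ell(z)=z_1+\bar Fz_2,\qquad\sigma^\pm=\mu-\lambda-\nu\bar y(1-\bar F)-\mu\bar Fp^\pm.$$
Then $\ell(\mathbf e)>0$. By Lemma 2(a), $\sigma^+\ge\sigma^->0$.

*Step 1: A local limit.* In the congested region, taking a difference of the Bellman equation gives
$$\begin{aligned}\partial_Tb(z)={}&\lambda N[b(z+\mathbf e_1)-b(z)]+\nu y[b(z+\mathbf e_1-\mathbf e_2)-b(z)]+\nu[V_T(z+\mathbf e_1)-V_T(z+\mathbf e_2)]\\&+\mu N\big[b(z-\mathbf e_1)-\hat g(b(z-\mathbf e_1))+\hat g(b(z-\mathbf e_1+\mathbf e_2))-b(z)\big].\end{aligned}$$
For $-N\le s\le0$ and $z\in\mathbb Z^2$, define
$$\beta_N(s,z)=N\big[b_{T+s/N}(z_N+z)-hG(u(z_N))\big],\qquad B_N(s,z)=\beta_N(s,z+\mathbf e)-\beta_N(s,z).$$
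By Theorem 2(iii), $|B_N|\le K$ on every fixed box for large $N$, with $K$ independent of the box. The same theorem shows that the $\mathbf e$-difference of $V_T(z+\mathbf e_1)-V_T(z+\mathbf e_2)$ is $O(1/N)$.

Write the $\mathbf e$-difference of $\hat g(b)$ as a slope $p_N(s,z)$ times the $\mathbf e$-difference of $b$. Along a subsequence, $\beta_N$ and $B_N$ converge locally uniformly to limits $\beta$ and $B$, and $p_N$ converges weak-star to some $p$ with values in $[p^+,p^-]$. The function $B$ is bounded on $(-\infty,0]\times\mathbb Z^2$, has $B(0,0)\le0$, and satisfies
$$\begin{aligned}\partial_sB(z)={}&\lambda B(z+\mathbf e_1)+\nu\bar yB(z+\mathbf e_1-\mathbf e_2)+\mu[(1-p)B](z-\mathbf e_1)\\&+\mu[pB](z-\mathbf e_1+\mathbf e_2)-(\lambda+\nu\bar y+\mu)B(z).\end{aligned}\tag{EC.18}$$

*Step 2: Positivity away from the switching line.* Suppose first that $N(u(z_N)-v)$ is bounded. By Theorem 2(iii) and the line equation, there is $k$ such that
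$$p=p^-\qquad\text{and}\qquad\beta(s,z)=h\bar F\ell(z)/\sigma^-+O(1)$$
uniformly on the half-plane $\{\ell\le-k\}$. There, $B$ equals the constant $B_*=h\bar F\ell(\mathbf e)/\sigma^->0$ plus the $\mathbf e$-difference of a bounded function.

On this half-plane, (EC.18) is the backward equation of a homogeneous random walk $\Sigma$. Its jumps $-\mathbf e_1$ and $-\mathbf e_1+\mathbf e_2$ have positive rates and generate $\mathbb Z^2$. The total variation distance between the laws of $\Sigma_n$ and $\Sigma_n+\mathbf e$ is therefore $O(n^{-1/2})$. For fixed $n$, as $\ell(z)\to-\infty$, summation by parts gives
$$B(s,z)=\mathbb EB(s-n,z+\Sigma_n)+o(1)=B_*+O(n^{-1/2})+o(1),$$
uniformly in $s$. Hence $B\ge B_*/2$ on $\{\ell\le-k'\}$ for some positive integer $k'$.

If instead $N(u(z_N)-v)\to\pm\infty$ along a subsequence, the same description holds on the whole plane, with $p^\pm$ and $\sigma^\pm$. Letting $n\to\infty$ shows that $B$ is a positive constant, which contradicts $B(0,0)\le0$. So only the bounded case remains.

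*Step 3: Positivity across the line.* Equation (EC.18) conserves mass and preserves positivity, as in the setting of Crandall and Tartar (1980). It is the forward equation of a Markov chain with the following jumps.

| Jump | $-\mathbf e_1$ | $-\mathbf e_1+\mathbf e_2$ | $\mathbf e_1$ | $\mathbf e_1-\mathbf e_2$ |
|---|---|---|---|---|
| Rate | $\lambda$ | $\nu\bar y$ | $\mu(1-p(s,z))$ | $\mu p(s,z)$ |

Let $P$ be its transition kernel. Since $B$ is bounded,
$$B(s,z)=\sum_{z'}B(s-n,z')\,P_{s-n,s}(z',z).$$

Under this chain, $\ell$ has drift at least $\sigma^->0$. Fix $z$. For $\ell(z')>-k'$, an exponential martingale bound gives $P_{s-n,s}(z',z)\le K_ze^{-n/K}$. This probability is also at most the chance that a Poisson variable of mean $Kn$ is at least $|z-z'|/2$. The sum of the kernel over these $z'$ therefore tends to zero as $n\to\infty$. All other terms are nonnegative by Step 2. Thus $B\ge0$ everywhere.

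Finally, jumps $\mathbf e_1$ have rate at least $\mu(1-p_u)>0$. Therefore
$$B(0,0)\ge B(-1,-k'\mathbf e_1)\,P_{-1,0}(-k'\mathbf e_1,0)>0,$$
a contradiction. This proves both inequalities of the theorem. The statement about the policy follows because every minimizer of $c(p)+pb$ is at least every minimizer of $c(p)+pb'$ when $b<b'$. ∎
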